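# Concentration on boundedly many values for the supremum of empirical counts over a Vapnik–Červonenkis class of small sets

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $Z_n$ be the largest number of points of an i.i.d. sample of size $n$ lying in one member of a countable class of sets, each of probability at most $\rho$. Suppose that the class has Vapnik–Červonenkis (VC) dimension at most a fixed $d$, and that $n\rho\le(\log\log n)^{-B}$ with a suitable $B=B(d)$. We prove that, with probability tending to one, $Z_n$ takes one of $d+1$ consecutive values, although it may tend to infinity. For classes invariant under an ergodic group the same holds for $n\rho\le \log n/(\log\log n)^{B}$. The dimension can be replaced by a combinatorial rank. The number of values is then exact for every class, in the worst case over its subclasses and over the distributions. Both ranges of $\rho$ are optimal up to the powers of $\log\log n$.

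## 1. The problem, its motivation, and the result

**The problem.** Let $\xi_1,\dots,\xi_n$ be independent random variables with distribution $\mu$ on a measurable space $(X,\mathcal X)$. Let $\mathcal C\subset\mathcal X$ be a nonempty countable class with $\mu(C)\le\rho$ for all $C\in\mathcal C$. Put
$$Z_n=\sup_{C\in\mathcal C}\sum_{j=1}^n I_C(\xi_j).$$
The space, the distribution and the class may depend on $n$. How many integers are needed to carry almost all of the distribution of $Z_n$?

**Remark.** The supremum lies near a concentration point, whose size has been studied in detail, for instance in [6] and [12]. We are concerned with the width of the window around this point.

**Motivation 1.** Major [11] considered classes whose uniform $L_1$ covering numbers are at most $D\varepsilon^{-L}$. His theorem implies that $Z_n\le 41L$ with high probability if $\rho\le n^{-200}$. In that range $Z_n$ takes few values because it is bounded. When $\rho$ is close to $1/n$, the supremum can be of order $\log n/\log\log n$. We ask whether the complexity of the class still bounds the number of its values.

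**Motivation 2.** The variable $Z_n$ is the scan statistic with windows $\mathcal C$. Its distribution is well understood in the sparse range when the windows are translates of one small shape. One would also like to scan with all ellipses, triangles or strips of a given area, or with all lines of a finite plane.

Two approaches have been used.

**Approach 1.** General concentration inequalities [3, 17] apply to every class. They give a window of width $O(\sqrt{EZ_n})$, which is unbounded in the cases just mentioned.

**Approach 2.** For local windows, counts at distant places are almost independent, and Poisson approximation applies. Concentration on two values is known for maxima of Poisson variables [1], for the fullest cell of a random allocation [10], and for finite range scanning schemes (Penrose [16]). Müller [15] proved it for the clique number and related parameters of random geometric graphs with mean degree $o(\log n)$. A general VC class has no such locality.

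Our condition on the class is defined in two steps.

**Definition of a grid.** A class $\mathcal C$ *contains a $k\times q$ grid* if there are points $x_{i,s}$, $1\le i\le k$, $1\le s\le q$, such that for every choice of $s_1,\dots,s_k$ some $C\in\mathcal C$ satisfies
$$x_{i,s}\in C\iff s=s_i\qquad\text{for all } i,s.$$
The sequences $(x_{1,s_1},\dots,x_{k,s_k})$ are called *transversals*.

**Definition of the rank.** The *rank* of $\mathcal C$ is the supremum of those $k\ge0$ for which $\mathcal C$ contains a $k\times q$ grid for every $q$.

Such arrays are used in model theory to define the dp-rank [8]. We note three simple facts, for $q\ge2$.

- A column of a grid is shattered. So a class of VC dimension $d$ contains no $(d+1)\times2$ grid, and its rank is at most $d$.
- A class without a $k\times q$ grid shatters no $kq$ points. So the rank is finite exactly for VC classes.
- Major's covering condition gives rank at most $L$. Indeed, the uniform distribution on a $k\times q$ grid shows that $q^k\le D(2kq)^L$.

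We call $\mathcal C$ *homogeneous* if it is invariant under a group of measurable, $\mu$-preserving bijections of $X$ that acts ergodically. This means that every set invariant up to null sets has measure 0 or 1. Transitive permutation groups and the rational translations of a torus are examples.

**Main theorem.** *Let $r\ge0$ and $q\ge2$ be integers, and put $B=4(r+1)q^{r+1}+7$. For every $\delta>0$ there is an $n_0=n_0(r,q,\delta)$ with the following property. Let $n\ge n_0$, let the countable class $\mathcal C$ contain no $(r+1)\times q$ grid, and let $\mu(C)\le\rho$ for all $C\in\mathcal C$. Assume that either*

*(a) $n\rho\le(\log\log n)^{-B}$, or*

*(b) $\mathcal C$ is homogeneous and $n\rho\le \log n/(\log\log n)^{B}$.*

*Then there is an integer $b$ such that*
$$P(b\le Z_n\le b+r)\ge1-\delta .$$
*For a class of VC dimension $d$ one may take $r=d$ and $q=2$.*

The theorem does not locate $b$. We also leave open whether (a) can be relaxed to $n\rho\to0$ and (b) to $n\rho=o(\log n)$. For the particular local windows treated in [15, 16], those results remain sharper.

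## 2. Examples that explain the Main theorem

**The number of values is exact for every class.** Let $\mathcal C$ have rank at least $r\ge1$, and take an $r\times(Q+1)$ grid in it. Give mass $1/(nQ)$ to each point of the first $Q$ columns, and put the remaining mass on one point of the last column. Keep one set for each transversal of the first $Q$ columns. For this subclass $n\rho=r/Q$, which can be made as small as we like.

As $n,Q\to\infty$, the probability that a point of the first $Q$ columns is sampled twice tends to zero. Otherwise $Z_n$ counts the rows hit in these columns. Its limit distribution is therefore binomial with parameters $r$ and $1-e^{-1}$, and all $r+1$ values are needed. In particular, no bound on the number of values holds for all subclasses of a class that is not VC.

**Major's example.** Let $X$ have $N$ equally likely elements, and let $\mathcal C$ consist of all sets with at most $d$ elements, as in [11]. This class is homogeneous and has VC dimension $d$. For $N=n^2$ the number of coinciding pairs in the sample converges in distribution to a Poisson variable $Y$ of mean $1/2$, and triple coincidences disappear. Hence $Z_n-d$ converges in distribution to $\min(d,Y)$, which takes $d+1$ values.

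**The ranges of $\rho$.** Fix $c>0$. If $\mathcal C$ consists of one set of probability $c/n$, then $Z_n$ is asymptotically Poisson. So (a) cannot be replaced by $n\rho\le c$.

Next take the singletons in a set of $\lceil n/(c\log n)\rceil$ equally likely points. After integer centering, $Z_n$ has subsequential limits with infinite support [10, Chapter II]. So the bound in (b) cannot be replaced by $n\rho\le c\log n$.

**Balls.** Closed balls in $\mathbb R^s$ contain no $(\lceil s/2\rceil+1)\times3$ grid. For two balls $C,C'$, the difference of their defining quadratic polynomials is affine, and it has opposite signs on $C\setminus C'$ and $C'\setminus C$. Disjoint transversals of a grid would therefore have disjoint convex hulls. This contradicts the van Kampen–Flores theorem: under any continuous map of the join of $k+1$ three-point sets to $\mathbb R^{2k}$, the images of two disjoint faces meet [14, Chapter 5].

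Thus under (a), scanning with discs of arbitrary centres and radii gives concentration on two values for every distribution in the plane. Under (b), the theorem covers the other windows of Motivation 2, taken as translation invariant classes of bounded VC dimension on a torus or a finite affine plane.

## 3. The plan of the proof

We work with a Poisson process $\Pi$ of finite intensity measure $\Lambda$. A *configuration* is a finite sum $\pi$ of unit point masses, and we put $Z(\pi)=\max_C\pi(C)$. Let $\hat C(\pi)$ be the first maximizing set in a fixed enumeration of $\mathcal C$, and write $\hat C=\hat C(\Pi)$.

Give the points of $\Pi$ independent uniform times in $[0,1)$, and let $\Pi_u$ consist of the points with time less than $u$. Put
$$\zeta_u(y)=P(y\in\hat C\mid\Pi_u),\qquad \omega(u)=E\int\zeta_u^2\,d\Lambda,\qquad \omega=\int_0^1\omega(u)\,du .$$
Thus $\omega(u)=E\Lambda(\hat C\cap\hat C')$, where $\hat C'$ is the maximizer after $\Pi-\Pi_u$ has been resampled. The function $\omega(u)$ is nondecreasing, since $\zeta_u(y)$ is a martingale. It is at most $\sup_C\Lambda(C)$. Overlaps of this kind are central in Chatterjee's theory of Gaussian superconcentration [4].

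**Theorem 1A.** *Let the countable class $\mathcal C$ contain no $(r+1)\times q$ grid, and let $m\ge\max(EZ(\Pi),3)$. For $0<\delta\le1/4$ there is a constant $c_0=c_0(r,q,\delta)>0$ such that*
$$\omega\le c_0(\log m)^{-4(r+1)q^{r+1}}\tag{3.1}$$
*implies $P(b\le Z(\Pi)\le b+r)\ge1-2\delta$ for some integer $b$.*

**Theorem 1B.** *Let $\Lambda=n\mu$, and let the countable class $\mathcal C$ be homogeneous with VC dimension at most $d$. Suppose that $\Lambda(C)\le\lambda\le\log n/(\log\log n)^6$ for all $C\in\mathcal C$. Then for $n\ge n_1(d)$,*
$$\omega\le\frac{5+\lambda(\log\log n)^6}{\log n}.$$

To prove Theorem 1A we take a low quantile $b$ of $Z(\Pi)$ and remove points from $\Pi$ until the supremum is at most $b$. This is done in $O(\log m)$ rounds, and the removal probabilities depend only on the points already kept. Given the kept points, the removed points therefore form a Poisson process.

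Points removed with very small probability are unlikely to lie in $\hat C$. The other removed points are few, and $\hat C$ has very small intensity for their process. This is the situation of Major's theorem, and we show that $\hat C$ contains at most $r$ of them. In this way a bound on the *size* of the supremum for very small sets becomes a bound on its *fluctuation* for much larger sets.

Deriving concentration from a sequential coupling with a conditioned law is Marton's method [13]. Our thinning is a discrete version of the Poisson analogue of Föllmer's drift; see [9]. Geometrically decreasing steps are familiar from the analysis of diffusion samplers [2].

## 4. The proof of Theorem 1A

The first lemma is a counterpart of Theorem 1A of [11]. Its proof uses Erdős's argument for complete partite hypergraphs [5].

**Lemma 4.1.** *Let $\mathcal C$ contain no $k\times q$ grid. Let $\nu$ be a measure with $\nu(X)\le M$, where $M\ge1$, and let $\alpha>0$. Then the set $E_\alpha=\bigcup\{C^k: C\in\mathcal C,\ \nu(C)\le\alpha\}\subset X^k$ satisfies*
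$$\nu^k(E_\alpha)\le M^k\,(kq^{k+1}\alpha)^{1/q^k}.$$

*Proof.* We may assume $M_0=\nu(X)>0$. Put $p=\nu^k(E_\alpha)/M_0^k$. For $x\in E_\alpha$, let $C(x)$ be the first set with $\nu(C)\le\alpha$ and $x\in C^k$. Fill a $k\times q$ array with independent points of distribution $\nu/M_0$.

All transversals lie in $E_\alpha$ with probability at least $p^{q^k}$. To see this, start with one entry in each row and enlarge the rows to $q$ entries one at a time. Conditioning on the other rows, Jensen's inequality shows that each new probability is at least the $q$-th power of the previous one.

The array is not a grid. So on this event there are a transversal $x$ and an entry in a position outside $x$ that belongs to $C(x)$. There are at most $kq^{k+1}$ choices of positions, and for each choice the entry is independent of $x$. Hence $p^{q^k}\le kq^{k+1}\alpha/M_0$. Since $M_0^{k-1/q^k}\le M^k$, the lemma follows. ∎

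**Lemma 4.2.** *If $\mathcal C$ has VC dimension at most $d$ and $\Xi$ is a Poisson process of finite intensity $\nu$, then*
$$E\sup_{C\in\mathcal C}\big(\Xi(C)-2\nu(C)\big)\le3d\log(1+2\nu(X)).$$

*Proof.* This is the usual symmetrization. By Jensen's inequality we may replace $\nu(C)$ by $\Xi'(C)$, where $\Xi'$ is an independent copy of $\Xi$. Condition on the $N$ points of $\Xi+\Xi'$. They carry independent weights $1$ or $-2$, with equal probabilities, and by Sauer's lemma $\mathcal C$ has at most $(N+1)^d$ traces on them.

Since $(e^{1/3}+e^{-2/3})/2\le1$, the total weight $w$ of each trace satisfies $Ee^{w/3}\le1$. The expected maximum is therefore at most $3d\log(N+1)$. Finally use concavity and $EN=2\nu(X)$. ∎

We now describe the thinning. Fix $0<\delta\le1/4$ and put
$$a=\log\frac1\delta,\qquad \varepsilon=\frac{\delta^2}{256a},\qquad V=\frac{32a}{\delta},$$
$$u_j=1-(1-\varepsilon)^j,\qquad \Delta_j=u_{j+1}-u_j=\varepsilon(1-\varepsilon)^j .$$
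The blocks $\Pi^j=\Pi_{u_{j+1}}-\Pi_{u_j}$, $j\ge0$, are independent Poisson processes with intensities $\Delta_j\Lambda$.

A *thinning in $J$ rounds* splits $\Pi^j$ into kept points $W^j$ and removed points $R^j$, for $j=0,\dots,J-1$ in turn. In round $j$ a function $\eta_j:X\to[0,1]$ is chosen, depending measurably on $W^0,\dots,W^{j-1}$ only. Each point $y$ of $\Pi^j$ is then removed with probability $\eta_j(y)$, using fresh randomness. We write $W=\sum_{j<J}W^j$.

Given all earlier rounds, $W^j$ and $R^j$ are independent Poisson processes, and their intensities depend only on the earlier kept points. Multiplying these conditional laws gives the following property.

$(*)$ *Given $(W^0,\dots,W^{J-1})$, the $R^j$ are independent Poisson processes with intensities $\Delta_j\eta_j\Lambda$.*

**Lemma 4.3.** *Let $A$ be a measurable set of configurations that is closed under removal of points, with $P(\Pi\in A)\ge\delta$. For every $J$ there is a thinning in $J$ rounds such that $P(W\notin A)\le\delta/8$ and*
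$$\sum_{j<J}\Delta_j\int\eta_j^2\,d\Lambda\le V.\tag{4.1}$$

*Proof.* Write $\pi+y$ for the configuration $\pi$ with the point $y$ added. Put
$$Q_j(\pi)=P(\pi+\Pi-\Pi_{u_j}\in A),\qquad h_j(\pi,y)=\frac{Q_j(\pi+y)}{Q_j(\pi)}\in[0,1],$$
with $0/0=1$. Let $P_A$ and $E_A$ refer to conditioning on $\Pi\in A$. On the first $j$ blocks, $P_A$ has density $F_j=Q_j(\Pi_{u_j})/P(\Pi\in A)$. With $\psi(h)=h\log h-h+1$, put
$$H_j=EF_j\log F_j,\qquad I_j=E_A\int\psi\big(h_j(\Pi_{u_j},y)\big)\Lambda(dy).$$
Then $H_0=0$, $H_j\le a$ and $0\le I_j\le\Lambda(X)$.

Wu's inequality [18, Theorem 1.1] states that for a Poisson process $\Xi$ of intensity $\nu$ and a positive integrable $F=F(\Xi)$,
$$EF\log F-EF\log EF\le E\int F(\Xi)\,\psi\!\left(\frac{F(\Xi+y)}{F(\Xi)}\right)\nu(dy).$$
It extends to bounded nonnegative decreasing $F$ and finite $\nu$, by adding a constant to $F$ and letting it tend to zero. Apply it to $F_{j+1}$ as a function of $\Pi^j$, with the earlier blocks fixed. This gives
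$$H_{j+1}-H_j\le\Delta_jI_{j+1}.\tag{4.2}$$

Consider first the thinning with $\eta_j=1-h_j(W^0+\dots+W^{j-1},\cdot)$. The law of $(W^j)_{j<J}$ has density
$$G_J=\prod_{j<J}\Big[\exp\Big(\Delta_j\int(1-h_j)\,d\Lambda\Big)\prod_{y\in\Pi^j}h_j(y)\Big]$$
with respect to the law of $(\Pi^j)_{j<J}$. Here and below $h_j=h_j(\Pi_{u_j},\cdot)$. For a nonnegative function $g$ determined by the first $j$ blocks, the Mecke formula gives
$$E_A\int g\,d\Pi^j=\Delta_jE_A\int g\,h_j\,d\Lambda .$$
Taking $g=-\log h_j$, with $0\cdot\infty=0$, we obtain $E_A\log G_J=\sum_{j<J}\Delta_jI_j$.

The relative entropy of the $P_A$-law of the first $J$ blocks with respect to the law of $(W^j)_{j<J}$ is therefore
$$D_J=H_J-\sum_{j<J}\Delta_jI_j .$$
As $D_J\ge0$ for all $J$, we have $\sum_j\Delta_jI_j\le a$. By (4.2) and the inequality $\Delta_{j-1}-\Delta_j\le2\varepsilon\Delta_j$,
$$D_J\le\sum_{j<J}\Delta_j(I_{j+1}-I_j)\le2\varepsilon a+\Delta_{J-1}\Lambda(X).$$
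The last term tends to zero, and $D_J$ is nondecreasing in $J$. Hence $D_J\le2\varepsilon a$ for every $J$. By Pinsker's inequality, the two laws differ by at most $\sqrt{\varepsilon a}=\delta/16$ on every event.

Under $P_A$ we have $\Pi_{u_J}\in A$ almost surely. Moreover $\psi(h)\ge(1-h)^2/2$ on $[0,1]$, so
$$P_A\Big(\sum_{j<J}\Delta_j\int(1-h_j)^2\,d\Lambda>V\Big)\le\frac{2a}V=\frac\delta{16}.$$
Consequently our thinning satisfies both $W\in A$ and (4.1) with probability at least $1-\delta/8$.

Finally, set $\eta_j=0$ from the first round onward in which the sum in (4.1) would exceed $V$. This is again a thinning, it always satisfies (4.1), and it agrees with the first one on the event just described. ∎

*Proof of Theorem 1A.* Put $k=r+1$ and $d=kq$, so that the VC dimension is at most $d$. The letter $K$ denotes constants depending only on $r,q,\delta$. Let $\omega_0$ be the right side of (3.1).

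Let $b$ be the least integer with $P(Z(\Pi)\le b)\ge\delta$. It suffices to show that $P(Z(\Pi)>b+r)\le\delta$. Apply Lemma 4.3 with
$$A=\{\pi:Z(\pi)\le b\},\qquad J=\lceil\varepsilon^{-1}\log(8m/\delta)\rceil\le K\log m .$$
Let $\theta=2^{-i_0}$ be a threshold, to be chosen below. A point $y$ of $R^j$ is *light* if $\eta_j(y)\le\theta$, and *heavy* otherwise. Write $R^-$ for the light points and $R^+$ for the heavy points of all rounds. Then
$$Z(\Pi)=W(\hat C)+(\Pi-\Pi_{u_J})(\hat C)+R^-(\hat C)+R^+(\hat C).\tag{4.3}$$

The first term exceeds $b$ with probability at most $\delta/8$. The times are independent of $\Pi$, so the second term has mean $(1-\varepsilon)^JEZ(\Pi)\le\delta/8$.

For the other two terms put $\kappa=\sum_{j<J}\Delta_j\eta_j\Lambda$. Given the rounds before round $j$, the event $y\in\hat C$ has probability $\zeta_{u_j}(y)$. The Cauchy–Schwarz inequality, (4.1) and the monotonicity of $\omega(u)$ yield
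$$E\kappa(\hat C)=\sum_{j<J}\Delta_jE\int\eta_j\zeta_{u_j}\,d\Lambda\le\Big(V\sum_{j<J}\Delta_j\omega(u_j)\Big)^{1/2}\le\sqrt{V\omega_0}.\tag{4.4}$$

*The light points.* The randomness used for removal in round $j$ is independent of $\Pi$, its times, and the earlier rounds. Hence
$$ER^-(\hat C)=\sum_{j<J}E\int_{\hat C}\eta_jI(\eta_j\le\theta)\,d\Pi^j .$$
Let $X_{j,i}=\{2^{-i-1}<\eta_j\le2^{-i}\}$. By (4.1), $\Delta_j\Lambda(X_{j,i})\le4^{i+1}V$. The $j$-th integral is at most
$$4\Delta_j\int_{\hat C}\eta_j\,d\Lambda+\sum_{i\ge i_0}2^{-i}\sup_{C\in\mathcal C}\Big(\Pi^j(C\cap X_{j,i})-2\Delta_j\Lambda(C\cap X_{j,i})\Big).$$
The sets $X_{j,i}$ are determined before round $j$, so Lemma 4.2 applies conditionally. The sum over $i$ has mean at most
$$\sum_{i\ge i_0}2^{-i}\,3d\log(1+2\cdot4^{i+1}V)\le K\sqrt\theta .$$
Choose $\theta$ as the largest power of $1/2$ for which $KJ\sqrt\theta\le\delta/8$. Then $1/\theta\le K(\log m)^2$, and by (4.4),
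$$P\big(R^-(\hat C)>0\big)\le4\sqrt{V\omega_0}+\delta/8.\tag{4.5}$$

*The heavy points.* By $(*)$, given the kept points, $R^+$ is a Poisson process with an intensity $\kappa^+\le\kappa$. By (4.1), $\kappa^+(X)\le V/\theta$. Put $\alpha=8\sqrt{V\omega_0}/\delta$. By (4.4), $P(\kappa^+(\hat C)>\alpha)\le\delta/8$.

If $\kappa^+(\hat C)\le\alpha$ and $R^+(\hat C)\ge k$, then some $k$ points of $R^+$ form an element of the set $E_\alpha$ of Lemma 4.1, taken with $\nu=\kappa^+$. This set is determined by the kept points. The conditional expected number of such ordered $k$-tuples is $(\kappa^+)^k(E_\alpha)$. Therefore
$$P\big(R^+(\hat C)>r\big)\le\frac\delta8+K(\log m)^{2k}\omega_0^{1/(2q^k)}=\frac\delta8+Kc_0^{1/(2q^k)}.\tag{4.6}$$

Combining the estimates for the four terms of (4.3), we get
$$P(Z(\Pi)>b+r)\le\frac\delta2+4\sqrt{Vc_0}+Kc_0^{1/(2q^k)} .$$
This is at most $\delta$ if $c_0$ is small enough. ∎

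## 5. The proof of Theorem 1B

We use the following form of the inequality of Boucheron, Lugosi and Massart [3]. If $Y$ is the supremum of the counts of a finite Poisson process over a countable class of sets, then
$$P(|Y-EY|\ge x)\le2\exp\Big(-\frac{x^2}{2EY+x}\Big),\qquad x>0.\tag{5.1}$$
They prove it for self-bounding functions of independent variables, which include such suprema. The Poisson case follows by binomial approximation of the number of points.

In this section $c$ and $K$ denote positive constants depending only on $d$. We may assume $d\ge1$, and we take $n$ large in terms of $d$. Put
$$\ell=\log\log n,\qquad \beta=\frac1{\log n},\qquad t=\beta\ell^6,\qquad h=\frac{\log n}{20\ell},\qquad N=\lceil\ell^3\rceil .$$
Let $S=\Pi_{1-t}$, $U=\Pi-S$ and $z=EZ(S)$. By Lemma 4.2, $z\le EZ(\Pi)\le K\log n$. Since $\omega\le\omega(1-t)+t\lambda$, it suffices to prove that $\omega(1-t)\le5\beta$.

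For $G\in\mathcal C$ put
$$\mathcal C_G=\{C\in\mathcal C:\Lambda(C\cap G)\ge\beta\},\qquad Z_G(\pi)=\max_{C\in\mathcal C_G}\pi(C).$$
The first lemma says that requiring an overlap with a fixed set lowers the supremum substantially. It is the only place where homogeneity is used.

**Lemma 5.1.** *If $\mathcal C_G$ is nonempty, then $EZ_G(S)\le z-h$.*

*Proof.* Consider the closed convex hull in $L_2(\mu)$ of the indicators of the images $gG$ under the group. Its element of least norm is invariant, and so equals the constant $\mu(G)$. Hence $\inf_g\mu(gG\cap F)\le\mu(G)\mu(F)$ for every measurable $F$.

As $\lambda^2/\sqrt n<\beta/2$, we can successively choose images $G_i$, $1\le i\le\lfloor\sqrt n\rfloor$, with
$$\Lambda\Big(G_i\cap\bigcup_{j<i}G_j\Big)\le\beta/2 .$$

Split $S$ into independent Poisson processes $S'$ and $S''$, where $S''$ has intensity $\beta\Lambda$. Thinning the points in a maximizing set shows that
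$$EZ_G(S')\ge(1-2\beta)EZ_G(S)\ge EZ_G(S)-K .$$
Each $Z_{G_i}(S')$ is distributed as $Z_G(S')$. By (5.1) and Markov's inequality, with probability $1-o(1)$ at least half of the indices $i$ satisfy
$$Z_{G_i}(S')\ge EZ_G(S)-(\log n)^{2/3}.\tag{5.2}$$

Let $C_i$ be the first set attaining $Z_{G_i}(S')$. The sets $(C_i\cap G_i)\setminus\bigcup_{j<i}G_j$ are disjoint, and each has $\Lambda$-measure at least $\beta/2$. Given $S'$, their $S''$-counts are independent Poisson variables with means at least $\beta^2/2$. Put $s=\lfloor\log n/(12\ell)\rfloor$. Each count is at least $s$ with probability at least
$$e^{-1}\Big(\frac{\beta^2}{2s}\Big)^s\ge e^{-1}(\log n)^{-3s}\ge e^{-1}n^{-1/4}.$$
So with probability $1-o(1)$ this happens for an index satisfying (5.2). In that case $Z(S)\ge EZ_G(S)-(\log n)^{2/3}+s$.

By (5.1) we also have $Z(S)\le z+(\log n)^{2/3}$ with probability $1-o(1)$. All these estimates are uniform in $G$, and $s-2(\log n)^{2/3}\ge h$. The lemma follows. ∎

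Let $U'$ be a copy of $U$ independent of $(S,U)$, and put $\hat C'=\hat C(S+U')$. Given $S$, the sets $\hat C$ and $\hat C'$ are independent and identically distributed. Call a pair of sets $(C,C')$ *bad* if
$$S(C)<z-\frac h4\qquad\text{or}\qquad S(C\cap C')>v:=\frac h{4N}.$$

**Lemma 5.2.** *The pair $(\hat C,\hat C')$ is bad with probability at most $e^{-c\ell^2}$.*

*Proof.* By (5.1), $Z(\Pi)\le K\log n$ outside an event of probability at most $2/n$, which we discard. Given $\Pi$, its points belong to $U$ independently with probability $t$.

We have $S(\hat C)\ge Z(S)-U(\hat C)$. The event $Z(S)<z-h/8$ has probability at most $2e^{-c\log n/\ell^2}$ by (5.1). The variable $U(\hat C)$ is conditionally binomial with mean at most $K\ell^6$, so it exceeds $h/8$ with probability at most $e^{K\ell^6-h/8}$. This handles the first kind of badness.

For the second kind, note that $tv\ge c\ell^2$. The class has at most $(K\log n)^d$ traces on the points of $\Pi$ in $\hat C$. Apply Chernoff's bound to each trace. Outside an event of probability $(K\log n)^de^{-tv/8}$, every trace with more than $v$ points contains more than $tv/2$ points of $U$. In that case
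$$S(\hat C\cap\hat C')>v\quad\text{implies}\quad U(\hat C')>tv/2 .$$
But $\hat C'$ is independent of $U$. Given $\hat C'$, the variable $U(\hat C')$ is Poisson with mean at most $t\lambda\le1$. Hence $P(U(\hat C')>tv/2)\le Ke^{-tv/2}$. ∎

*Proof of Theorem 1B.* By Haussler's theorem [7], a class of VC dimension $d$ has an $\epsilon$-net in $L_1(\mu)$ with at most $e(d+1)(2e/\epsilon)^d$ elements. So there is a subclass $\mathcal G\subset\mathcal C$ with $|\mathcal G|\le n^{2d}$ such that each $C\in\mathcal C$ satisfies $\Lambda(C\triangle G)\le\beta$ for some $G\in\mathcal G$.

For $G\in\mathcal G$ with $\mathcal C_G$ nonempty, put
$$Y_G=\max\{S(C_1\cup\dots\cup C_N):\ C_1,\dots,C_N\in\mathcal C_G\}.$$
Lemma 5.1 gives $EY_G\le N(z-h)$. By (5.1),
$$P\big(Y_G\ge N(z-h/2)\big)\le2e^{-cNh^2/\log n}\le2n^{-c\ell}.$$

Call $S$ *regular* if $Y_G<N(z-h/2)$ for all these $G$, and
$$P\big((\hat C,\hat C')\text{ is bad}\mid S\big)<\beta^4/N^2 .$$
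By a union bound, Lemma 5.2 and Markov's inequality, $S$ is regular with probability at least $1-2\beta^2$.

We claim that for regular $S$,
$$P(\hat C\in\mathcal C_G\mid S)<\beta^2\qquad\text{for all }G\in\mathcal G.\tag{5.3}$$
Suppose this fails for some $G$. Draw $C_1,\dots,C_N$ independently from the law of $\hat C$ given $S$ and $\hat C\in\mathcal C_G$. For $i\ne j$, the pair $(C_i,C_j)$ is bad with probability less than $N^{-2}$. So some outcome has no bad pair. For this outcome Bonferroni's inequality gives
$$Y_G\ge N(z-h/4)-N^2v=N(z-h/2),$$
which contradicts regularity. This proves (5.3).

Now condition on a regular $S$ and on $\hat C'$, and choose $G\in\mathcal G$ with $\Lambda(\hat C'\triangle G)\le\beta$. Unless $\hat C\in\mathcal C_G$, we have $\Lambda(\hat C\cap\hat C')\le2\beta$. In every case this measure is at most $\lambda\le1/\beta$. Consequently
$$\omega(1-t)=E\Lambda(\hat C\cap\hat C')\le2\beta+3\beta^2\lambda\le5\beta .\qquad∎$$

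## 6. The proof of the Main theorem

Put $\Lambda=n\mu$, $\lambda=n\rho$, $\ell=\log\log n$ and $B_0=4(r+1)q^{r+1}$, so that $B=B_0+7$. The VC dimension is at most $d=(r+1)q$, and in both cases $\lambda\le\log n$. By Lemma 4.2 we may take $m=K\log n$ in Theorem 1A, with $K=K(d)$. Then $\log m\le2\ell$ for large $n$.

In case (a), $\omega\le\lambda\le\ell^{-B}$. In case (b), Theorem 1B gives $\omega\le5/\log n+\ell^{-B_0-1}$. In both cases $\omega(\log m)^{B_0}$ tends to zero, uniformly in the class and the distribution.

We may assume $\delta\le1$. Theorem 1A, applied with $\delta/4$, gives for large $n$ an integer $b$ such that
$$P(b\le Z(\Pi)\le b+r)\ge1-\delta/2 .$$

It remains to return to a fixed sample size. Extend $\xi_1,\dots,\xi_n$ to an infinite i.i.d. sequence, and let $Z_j$ be the supremum for its first $j$ terms, with the same class. We can realize $Z(\Pi)$ as $Z_T$, where $T$ is an independent Poisson variable of mean $n$. Put $n_\pm=n\pm\lceil n^{2/3}\rceil$. By subadditivity, monotonicity and $P(T\ge n)\ge1/2$,
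$$EZ_{n_+}\le2EZ_n\le4EZ_T\le4m .$$

If $Z_{n_-}\ne Z_{n_+}$, then the first maximizing set for $\xi_1,\dots,\xi_{n_+}$ contains one of the last $n_+-n_-$ of these points. By exchangeability,
$$P(Z_{n_-}\ne Z_{n_+})\le\frac{n_+-n_-}{n_+}\,EZ_{n_+}=O(n^{-1/3}\log n).$$
Also $P(T\notin[n_-,n_+])\le n^{-1/3}$. Since $Z_j$ is nondecreasing in $j$, it follows that $P(Z_n\ne Z_T)\le\delta/2$ for large $n$. This completes the proof. ∎
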